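# A Short Proof of the Asymptotic Superiority of the Gaussian Yield Estimator for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Featured Application**

For Gaussian quality data, the large-sample accuracy gained by fitting the distribution, instead of counting conforming parts, can be read off from one least-squares fit to the pass/fail indicator.

**Abstract**

Sano, Kawahito, Saito, Moki and Djurdjanovic proved that, for independent samples from a Gaussian distribution and a specification interval, the yield of the fitted Gaussian has an asymptotic Mean Squared Error (MSE) no larger than that of the fraction of conforming samples. We give a short, self-contained proof that never evaluates the asymptotic MSE of the fitted estimator. The indicator of the specification is split into its least-squares quadratic and a residual. The conforming fraction averages both parts over the sample. The fitted estimator averages only the quadratic, up to a negligible error. Hence the difference of the MSEs, multiplied by the sample size, converges to the mean square of the residual. The proof applies to every fixed Borel specification set and gives a strictly positive limit when the yield is neither 0 nor 1. It also covers nondegenerate multivariate Gaussian data, including correlated data if the full covariance matrix is fitted.

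**Keywords:** yield estimation; mean squared error; least squares; Gaussian distribution

## 1. Introduction

The yield of a manufacturing process is the probability that a product meets its specification. It can be estimated by counting the conforming products in a sample, or by fitting a distribution to the measurements and integrating it over the specification. Since measurements are costly, it matters which method is more accurate.

Such comparisons have a long history. Brown and Rutemiller [1] compared two parametric estimators of the fraction defective of a normal population. Claeskens and Hjort [2] review the choice between parametric and empirical estimators of quantities such as interval probabilities. Recently, Sano et al. [3] proved that, for scalar Gaussian data and any specification interval, fitting is asymptotically at least as accurate as counting in terms of Mean Squared Error (MSE). Their proof first computes the asymptotic MSE from a Taylor series. It then shows that an explicit function of the two specification limits is nonnegative, using five lemmas on its boundary values and critical points. They also state a version for uncorrelated characteristics, with a brief indication of proof, and leave correlated characteristics for future work.

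Classical efficiency theory [4,5] offers a shorter route. One finds the limiting variance of the fitted estimator by the delta method, identifies it with the information bound, and applies the Cramér–Rao inequality to the conforming fraction. One must also justify convergence of the MSE itself, for example by the delta method for moments [6,7]. The nonnegativity of the function studied in [3] is also implicit in the work of Kac, Kiefer and Wolfowitz [8]. It is the variance of an increment of their limiting empirical process with estimated mean and variance.

This article takes a more direct route, based on the fact that the average of a quadratic depends only on the mean and variance. The fitted Gaussian and the sample therefore give almost the same average to every quadratic. Applying this fact to one well-chosen quadratic replaces both the variance calculation and the information inequality.

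The underlying ideas are classical. Projection onto the score functions is the geometry behind the Cramér–Rao inequality, and moment matching is a basic property of exponential families [5]. Hausman [9] expressed a difference of asymptotic variances as the variance of a difference, and Kang et al. [10] relate maximum likelihood in exponential families to control variates. Our remainder estimate is a simple instance of the technique in [6,7] and is proved here in full.

The article contributes the following:

- A short proof of Theorem 1 of [3] for scalar Gaussian data, from one algebraic identity, one Taylor bound and a fourth moment.
- An expression of the limit as a mean square, valid for any fixed Borel specification set and positive whenever the yield is strictly between 0 and 1.
- A proof, by the same steps, of Theorem 2 of [3] and of its analogue for correlated Gaussian data with a fitted full covariance matrix.

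Section 2 states the results and compares the methods of proof. Section 3 recovers the formula of [3] as an example, and Section 4 concludes. Appendix A contains the whole proof of the main theorem, and Appendix B treats the multivariate case.

## 2. Materials and Methods

### A. Problem formulation

Let $y,y_1,y_2,\ldots$ be independent with distribution $\mathcal N(\mu_*,\sigma_*^2)$, where $\sigma_*>0$. Fix a Borel set $S\subseteq\mathbb R$; the case treated in [3] is $S=[a,b]$. The yield $p_*=\Pr(y\in S)$ is to be estimated from $y_1,\ldots,y_N$, with $N\ge2$. We write $\mathrm{MSE}(\hat p)=\mathbb E[(\hat p-p_*)^2]$.

### B. Yield estimators based on counting and on fitting

For $\theta=(m,v)$ with $v>0$, let $\varphi_\theta$ be the density of $\mathcal N(m,v)$. Put $\hat\theta=(\hat\mu,\hat\sigma^2)$, where

$$
\hat\mu=\frac1N\sum_{n=1}^N y_n,\qquad \hat\sigma^2=\frac1{N-1}\sum_{n=1}^N(y_n-\hat\mu)^2 .
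$$

Almost surely, $\hat\sigma^2>0$. The two estimators of [3] are

$$
\hat p_1=\frac1N\sum_{n=1}^N\mathbf 1_S(y_n),\qquad \hat p_2=\int_S\varphi_{\hat\theta}(z)\,dz. \tag{1}
$$

### C. Quadratic fit to the pass/fail indicator

Let $q$ be the polynomial of degree at most two that minimizes $\mathbb E[(\mathbf 1_S(y)-q(y))^2]$, and write

$$
\mathbf 1_S=q+r. \tag{2}
$$

Since $q$ is an orthogonal projection,

$$
\mathbb E[r(y)h(y)]=0\quad\text{for every polynomial } h \text{ of degree at most two}. \tag{3}
$$

Taking $h=1$ and $h=q$ gives

$$
\mathbb E[q(y)]=p_*,\qquad N\,\mathrm{MSE}(\hat p_1)=\mathrm{Var}[\mathbf 1_S(y)]=\mathrm{Var}[q(y)]+\mathbb E[r(y)^2]. \tag{4}
$$

### D. Comparison of the MSEs

The estimator $\hat p_1$ is the sample average of $q+r$. The next lemma shows that $\hat p_2$ is nearly the sample average of $q$ alone.

**Lemma 1** (fitting discards the residual)**.** *In the setting of Section 2-A, let $\bar q=\frac1N\sum_{n=1}^N q(y_n)$. Then*

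$$
\mathbb E[(\hat p_2-\bar q)^2]=\mathcal O(N^{-2}).
$$

**Theorem 1** (difference of asymptotic MSEs)**.** *For independent samples from $\mathcal N(\mu_*,\sigma_*^2)$ with $\sigma_*>0$, and any fixed Borel set $S$,*

$$
\lim_{N\to\infty}\frac{\mathrm{MSE}(\hat p_1)-\mathrm{MSE}(\hat p_2)}{1/N}=\mathbb E[r(y)^2]\ \ge\ 0. \tag{5}
$$

Taking $S=[a,b]$ gives Theorem 1 of [3], including the existence of the limit.

**Corollary of Theorem 1** (strict improvement)**.** *If in addition $0<p_*<1$, the limit in (5) is positive. Thus $\mathrm{MSE}(\hat p_2)<\mathrm{MSE}(\hat p_1)$ for all sufficiently large $N$.*

The theorem follows from Lemma 1 and (4) by the triangle inequality. All three statements are proved in Appendix A.

### E. Yield estimators for multivariate Gaussian distributions

Now let $y,y_1,y_2,\ldots$ be independent vectors in $\mathbb R^D$ with distribution $\mathcal N(\mu_*,\Sigma_*)$, where $\Sigma_*$ is positive definite. Let $\hat\mu$ be the sample mean and $\hat\Sigma$ the sample covariance matrix with divisor $N-1$. Define the estimators by (1) with $\hat\theta=(\hat\mu,\hat V)$, in either of two cases.

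- **Uncorrelated case.** The matrix $\Sigma_*$ is diagonal, $\hat V$ is the diagonal part of $\hat\Sigma$, and $N\ge2$. Let $\mathcal Q$ be the span of $1,z_1,\ldots,z_D,z_1^2,\ldots,z_D^2$.
- **General case.** We take $\hat V=\hat\Sigma$ and $N>D$. Let $\mathcal Q$ be the space of all polynomials of degree at most two.

In both cases, $\hat V$ is almost surely positive definite.

**Theorem 2** (multivariate difference of asymptotic MSEs)**.** *In either case, for any fixed Borel set $S\subseteq\mathbb R^D$,*

$$
\lim_{N\to\infty}\frac{\mathrm{MSE}(\hat p_1)-\mathrm{MSE}(\hat p_2)}{1/N}=\min_{h\in\mathcal Q}\mathbb E[(\mathbf 1_S(y)-h(y))^2]\ \ge\ 0. \tag{6}
$$

*The limit is positive if $0<p_*<1$.*

The uncorrelated case with $S$ a product of intervals is Theorem 2 of [3]. The proof is in Appendix B.

### F. Discussion

The table shows what each approach requires.

| Task | Proof in [3] | Efficiency theory | Present proof |
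|---|---|---|---|
| Leading term of $\hat p_2$ | Explicit derivatives and variances | Gradient, limiting covariance and Fisher information | Average of a quadratic |
| Convergence of the MSE | Taylor series and moments of all orders | Uniform integrability or delta method for moments | One quadratic bound and a fourth moment |
| Sign of the difference | Five lemmas on a function of two variables | Cramér–Rao inequality | The limit is a mean square |

One could also keep the delta-method formula of [3] and recognize its sign as an instance of Bessel's inequality. That argument still needs the gradient of the yield and the covariance of $(\hat\mu,\hat\sigma^2)$, and it must match them with the coefficients of $q$. The present proof computes none of these quantities. It also uses neither the central limit theorem nor the independence of $\hat\mu$ and $\hat\sigma^2$.

The results assume that the Gaussian model is correct. In particular, Theorem 2 does not cover a diagonal fit to correlated data. The sample size needed in the corollary may depend on the specification and on the true parameters.

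## 3. Results

This section illustrates Theorem 1 and is not used in the proofs.

### A. Closed form for a specification interval

Let $y\sim\mathcal N(0,1)$, with density $\varphi$, and let $S=[a,b]$. The polynomials $1$, $z$ and $z^2-1$ are orthogonal, with squared norms $1$, $1$ and $2$. Since $z\varphi=-\varphi'$ and $(z^2-1)\varphi=-(z\varphi)'$, we have

$$
q(z)=p_*+\alpha z+\frac\beta2(z^2-1),\qquad \alpha=\varphi(a)-\varphi(b),\qquad \beta=a\varphi(a)-b\varphi(b).
$$

Hence $\mathrm{Var}[q(y)]=\alpha^2+\beta^2/2$, which is the coefficient of $1/N$ in Lemma 1 of [3]. By (4),

$$
\mathbb E[r(y)^2]=p_*(1-p_*)-\alpha^2-\frac{\beta^2}{2}. \tag{7}
$$

The right side is the function $G(a,b)$ whose nonnegativity is the subject of Appendix C of [3].

### B. Comparison with published simulations

For $S=[-0.48,0.48]$, we obtain $p_*(1-p_*)\approx0.2328$ and $\mathrm{Var}[q(y)]\approx0.0582$. At $N=128$, the leading terms of the two MSEs are therefore $1.82\times10^{-3}$ and $4.55\times10^{-4}$. For essentially this interval, Table 1 of [3] reports the simulated values $1.83\times10^{-3}$ and $4.54\times10^{-4}$.

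## 4. Conclusions

For Gaussian data and a fixed specification, fitting the distribution amounts, to first order, to replacing the pass/fail indicator by its least-squares quadratic. The asymptotic gain is the mean square of the discarded residual. This proves the comparison theorem of [3], makes it strict for yields between 0 and 1, and extends it to Borel specifications and to correlated Gaussian data with a fitted full covariance matrix.

## Appendix A. Proof of Lemma 1 and Theorem 1

Write $\|X\|=(\mathbb E[X^2])^{1/2}$. Applying the map $z\mapsto(z-\mu_*)/\sigma_*$ to the data and to $S$ changes none of $p_*$, $\hat p_1$, $\hat p_2$, $q(y_n)$ and $r(y_n)$. We may therefore assume that the true parameter is $\theta_*=(0,1)$.

**Proof of Lemma 1.** Let $c$ be the coefficient of $z^2$ in $q$, and put $R(\theta)=\int r(z)\varphi_\theta(z)\,dz$.

*Step 1: an exact identity.* Under any distribution with mean $m$ and variance $v$, the average of $q$ is $q(m)+cv$. For the Gaussian distribution, this and (2) give

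$$
\int_S\varphi_\theta(z)\,dz=q(m)+cv+R(\theta). \tag{A1}
$$

For the empirical distribution of the sample, it gives $\bar q=q(\hat\mu)+c(1-1/N)\hat\sigma^2$. Subtracting this from (A1) at $\theta=\hat\theta$, we obtain

$$
\hat p_2-\bar q=\frac{c\,\hat\sigma^2}{N}+R(\hat\theta). \tag{A2}
$$

*Step 2: the remainder is of second order.* We claim that, for some constant $C$,

$$
|R(\theta)|\le C\,|\theta-\theta_*|^2\qquad\text{for all }\theta\in\mathbb R\times(0,\infty). \tag{A3}
$$

The function $R$ is smooth and may be differentiated under the integral. Indeed, $r$ grows at most quadratically, while each $\theta$-derivative of $\varphi_\theta$ has Gaussian decay, locally uniformly in $\theta$.

Each first partial derivative of $\varphi_\theta$ in $\theta$ is $\varphi_\theta$ times a polynomial in $z$ of degree at most two, because $\log\varphi_\theta$ is such a polynomial. By (3), both $R$ and its gradient therefore vanish at $\theta_*$. Taylor's theorem gives (A3) on the disc $|\theta-\theta_*|\le1/2$.

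By (A1), $R(\theta)$ is a number in $[0,1]$ minus a polynomial in $\theta$ of degree at most two. So $|R(\theta)|/|\theta-\theta_*|^2$ is also bounded outside that disc, which proves (A3).

*Step 3: fourth moments.* If $\bar X$ is the average of $k$ independent copies of a centered variable $X$ with finite fourth moment, expanding the fourth power gives

$$
\mathbb E[\bar X^4]=\frac{k\,\mathbb E[X^4]+3k(k-1)(\mathbb E[X^2])^2}{k^4}=\mathcal O(k^{-2}). \tag{A4}
$$

This applies to $\hat\mu$, with $X=y$ and $k=N$. Since $(N-1)\hat\sigma^2\sim\chi^2_{N-1}$, it also applies to $\hat\sigma^2-1$, with $X=y^2-1$ and $k=N-1$. In particular, $\|\hat\sigma^2\|$ is bounded. From (A2) and (A3),

$$
\|\hat p_2-\bar q\|\le\frac{|c|\,\|\hat\sigma^2\|}{N}+C\,\|\hat\mu^2\|+C\,\|(\hat\sigma^2-1)^2\|=\mathcal O(N^{-1}).\qquad\square
$$

**Proof of Theorem 1.** The variables $q(y_n)$ are independent with mean $p_*$, so $N\|\bar q-p_*\|^2=\mathrm{Var}[q(y)]$. By the triangle inequality and Lemma 1,

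$$
\Big|\sqrt N\,\|\hat p_2-p_*\|-\sqrt{\mathrm{Var}[q(y)]}\Big|\le\sqrt N\,\|\hat p_2-\bar q\|\longrightarrow0 .
$$

Thus $N\,\mathrm{MSE}(\hat p_2)\to\mathrm{Var}[q(y)]$. Subtracting this from the second identity in (4) gives (5). $\square$

**Proof of the Corollary.** If $\mathbb E[r(y)^2]=0$, then $q=\mathbf 1_S$ almost everywhere. The polynomial $q(1-q)$ then vanishes identically. Hence $q\equiv0$ or $q\equiv1$, and $p_*\in\{0,1\}$. $\square$

## Appendix B. Proof of Theorem 2

Apply $z\mapsto\Sigma_*^{-1/2}(z-\mu_*)$ to the data and to $S$. In the uncorrelated case this map acts coordinatewise, so in both cases it preserves the estimators and the space $\mathcal Q$. We may thus assume $\theta_*=(0,I)$.

The parameter is $\theta=(m,V)$ with $V$ positive definite, and with $V$ diagonal in the uncorrelated case. We use the Euclidean norm on the entries of $(m,V)$. Let $q$ be the orthogonal projection of $\mathbf 1_S$ onto $\mathcal Q$, and define $r$, $\bar q$ and $R$ as before. Then (3) holds for all $h\in\mathcal Q$, and (4) follows.

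*Step 1.* Write the quadratic part of $q$ as $z^\top Az$ with $A$ symmetric. Under any distribution with mean $m$ and covariance $V$, the average of $q$ is $q(m)+\operatorname{tr}(AV)$. In both cases $\operatorname{tr}(A\hat\Sigma)=\operatorname{tr}(A\hat V)$, since $A$ is diagonal in the uncorrelated case. Hence

$$
\int_S\varphi_\theta(z)\,dz=q(m)+\operatorname{tr}(AV)+R(\theta),\qquad
\hat p_2-\bar q=\frac{\operatorname{tr}(A\hat V)}{N}+R(\hat\theta). \tag{A5}
$$

*Step 2.* For every admissible $\theta$ we have $\log\varphi_\theta\in\mathcal Q$, so its partial derivatives in $\theta$ also lie in $\mathcal Q$. As before, $R$ is smooth and vanishes at $\theta_*$ together with its gradient. On the closed ball $|\theta-\theta_*|\le1/2$, all eigenvalues of $V$ are at least $1/2$. This ball therefore lies in the parameter domain, and Taylor's theorem gives $|R(\theta)|\le C|\theta-\theta_*|^2$ on it. After enlarging $C$, the first identity in (A5) gives the same bound outside the ball.

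*Step 3.* For standard Gaussian samples, $\hat\Sigma$ has the distribution of $\frac1{N-1}\sum_{n=1}^{N-1}y_ny_n^\top$ [11, Section 3.3]. Thus (A4) applies to every entry of $\hat\mu$ and of $\hat V-I$. It follows that $\mathbb E|\hat\theta-\theta_*|^4=\mathcal O(N^{-2})$ and that $\|\operatorname{tr}(A\hat V)\|$ is bounded. By (A5) and Step 2, $\|\hat p_2-\bar q\|=\mathcal O(N^{-1})$.

The proofs of Theorem 1 and its corollary now apply word for word. The limit is $\mathbb E[r(y)^2]$, which is the minimum in (6). $\square$
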